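# A direct proof of the Bao–Tammer necessary conditions for Pareto minimizers in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar z$ be a Pareto minimal point of a set $\Xi$ in an Asplund space ordered by a convex pointed cone $\Theta$, and let $\Xi+\Theta$ be locally closed at $\bar z$. Bao and Tammer showed that, for each $e\in\Theta$ with $-e\notin\operatorname{cl}\operatorname{cone}(\Xi+\Theta-\bar z)$, there is a positive functional $z^*$ such that $\langle z^*,e\rangle=1$ and $-z^*$ is a limiting normal to $\Xi+\Theta$ at $\bar z$. We prove this theorem from completeness and the definition of an Asplund space alone. The proof uses no sum rule, extremal principle, variational principle, renorming or separable reduction. The same argument gives their Lagrange multiplier rules, under their Lipschitz and closedness assumptions, without sum or chain rules for coderivatives.

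## 1 Introduction

Multiplier rules in vector optimization are easiest to obtain when the ordering cone has interior points, but the natural cones of many infinite-dimensional spaces have none. Let $Z$ be a Banach space and let $\Theta\subset Z$ be a proper convex cone with $\Theta\cap(-\Theta)=\{0\}$. A point $\bar z\in\Xi\subset Z$ is *Pareto minimal*, written $\bar z\in\operatorname{Min}(\Xi;\Theta)$, if

$$\Xi\cap(\bar z-\Theta)=\{\bar z\}.$$

For cones with empty interior, Durea and Dutta [6] obtained necessary conditions by dilating an asymptotically compact cone. Bao and Mordukhovich [1] used the extremal principle under sequential normal compactness assumptions. Bao and Tammer [2, Theorem 3.1] removed both compactness requirements in Asplund spaces. They ask instead that $\Xi+\Theta$ be locally closed at $\bar z$ and that a direction $e\in\Theta\setminus\{0\}$ satisfy

$$-e\notin\operatorname{cl}\operatorname{cone}(\Xi+\Theta-\bar z).\tag{1.1}$$

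Their proof scalarizes with the functional of Gerth and Weidner [12] and then quotes a necessary condition for scalar constrained problems [16, Proposition 5.3]. The difficulty lies in that quotation. It depends on the limiting sum rule, which comes from Fabian's fuzzy sum rule [8] or from the extremal principle of Mordukhovich and Shao [17]. The standard proofs of these results have three stages:

1. Separable subspaces of an Asplund space have separable duals, and hence admit Fréchet smooth norms.
2. In a smooth space, a variational principle [3, 7] produces Fréchet normals.
3. A separable reduction transfers the conclusion to the whole space.

Cúth and Fabian [5] simplified the third stage by means of a structure theorem for Asplund spaces. The survey [9, Section 2] contains a recent account of the renorming and variational arguments. The deduction in [2] can be shortened by quoting the extremal principle directly, or the relation between Clarke and limiting normals from [18], but these rest on the same three stages.

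The aim of this paper is to replace this entire chain by one elementary estimate and its iteration. Differentiating a single sublinear function gives a linear functional that almost supports a given set on a small ball. Repeating the step on nested balls gives an exact Fréchet normal. We know of no earlier proof that avoids separable reduction in general Asplund spaces.

Several ideas are borrowed. Almost maximal difference quotients are a known source of approximate differentiability for Lipschitz functions; see Preiss [20], Fabian and Preiss [11], and Fabian, Loewen and Wang [10]. Preiss [20] and Lindenstrauss and Preiss [15] iterate such steps to reach points of Fréchet differentiability, and these are the closest precedents for our method. Our iteration is much easier, since a normal needs only a one-sided estimate. Its summable perturbations are in the spirit of [3, 7]. We also use infimal convolution, a variant of Clarke's generalized directional derivative, and Clarke's exact penalization [4].

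Section 2 gives the definitions and proves three lemmas. Section 3 deduces the main theorem of [2] and then its Lagrange multiplier rules. In Section 4 we recover Fabian's theorem on dense Fréchet subdifferentiability.

## 2 Preliminaries

All spaces are real, $\mathbb B_r(a)$ is the closed ball with center $a$ and radius $r$, and $\operatorname{cone}A:=\{ta\mid t\ge0,\ a\in A\}$. Inequalities between functions are understood pointwise. A set is *locally closed* at a point if its intersection with some closed ball around that point is closed.

A Banach space is *Asplund* if every continuous convex function on an open convex subset is Fréchet differentiable at a dense set of points. Throughout, $X$ and $Z$ are Asplund spaces. The lemmas below use this only in the following form.

**(A)** *Every continuous sublinear function $q:Z\to\mathbb R$ is Fréchet differentiable at some point $v$.*

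At such a point $q'(v)\le q$, because $\langle q'(v),h\rangle\le q(v+h)-q(v)\le q(h)$.

The *Fréchet normal cone* to $C\subset Z$ at $a\in C$ is

$$\widehat N(a;C):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{c\to a,\ c\in C\setminus\{a\}}\frac{\langle z^*,c-a\rangle}{\|c-a\|}\le0\Big\}.$$

The *limiting normal cone* $N(\bar z;C)$ consists of the weak\* limits of sequences $z_k^*\in\widehat N(z_k;C)$ with $z_k\in C$ and $z_k\to\bar z$. Two facts follow at once.

**(N1)** If $z^*\ge0$ on a cone $Q$, then $-z^*\in\widehat N(0;Q)\subset N(0;Q)$.

**(N2)** If $C+tw\subset C$ for all $t\ge0$ and $-z^*\in N(\bar z;C)$, then $\langle z^*,w\rangle\ge0$. Indeed, test each Fréchet normal at $z_k$ with $c=z_k+tw$, and pass to the limit.

The first lemma and the idea of its proof are classical; see [13, 14].

**Lemma 2.1. (Weak\* sequential compactness).** *Every bounded sequence $(z_k^*)$ in $Z^*$ has a weak\* convergent subsequence.*

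**Proof.** Apply (A) to $q(h):=\limsup_k\langle z_k^*,h\rangle$, and choose a subsequence with $\langle z_{k_j}^*,v\rangle\to q(v)$. For every $h\in Z$ and $t>0$,

$$\limsup_j\,\langle z_{k_j}^*,h\rangle\le\frac{q(v+th)-q(v)}{t}.$$

Letting $t\downarrow0$, for both $h$ and $-h$, gives $\langle z_{k_j}^*,h\rangle\to\langle q'(v),h\rangle$. △

The next lemma is the key estimate. It replaces a sublinear function by a linear one on a small ball, with an error that is small relative to the radius.

**Lemma 2.2. (Almost supporting functionals).** *Let $C\subset Z$ be bounded, let $a\in C$, let $p:Z\to\mathbb R$ be continuous and sublinear, and let $\eta\in(0,1]$. Then there are $b\in C$, $r\in(0,\eta]$ and $z^*\in Z^*$ with $z^*\le p$ such that*

(i) $p(b-a)\le\eta$;

(ii) $p(c-b)\ge-\eta r$ *for all* $c\in C$;

(iii) $\langle z^*,c-b\rangle\ge-\eta r$ *for all* $c\in C\cap\mathbb B_r(b)$.

**Proof.** Translate so that $a=0$. The function

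$$g(x):=\inf_{c\in C}p(c+x)$$

is finite, and it satisfies $g\le p$ and $g(x+v)-g(x)\le p(v)$. The set $U:=\{x\mid p(x)+p(-x)<\eta/2\}$ is an open convex neighborhood of $0$. Define

$$q(v):=\sup\Big\{\frac{g(x+tv)-g(x)}{t}\ \Big|\ t>0,\ x\in U,\ x+tv\in U\Big\}\le p(v).$$

For any $M>0$, the supremum is unchanged if we also require

$$t\le1\quad\text{and}\quad\mathbb B_{Mt}(x)\subset U.\tag{2.1}$$

To see this, cut the compact segment $[x,x+tv]\subset U$ into equal pieces so short that each satisfies (2.1). The original quotient is the average of the quotients of the pieces, so one of them is at least as large.

The function $q$ is positively homogeneous. It is also subadditive: in computing $q(v+w)$ we may assume by (2.1) that $x+tv\in U$, and split the increment of $g$ at that point. Since $q\le p$, it is continuous.

By (A), there is a point $v$ at which $z^*:=q'(v)$ exists, and $z^*\le q\le p$. Choose $\delta\in(0,\eta]$ such that

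$$q(v+h)\le q(v)+\langle z^*,h\rangle+\eta\delta/3\quad\text{whenever }\|h\|\le\delta.\tag{2.2}$$

Choose a pair $(x,t)$ in the definition of $q(v)$ that satisfies (2.1) with $M=\delta$ and whose quotient is at least $q(v)-\eta\delta/3$. Put $r:=\delta t\le\eta$, and choose $b\in C$ almost attaining the infimum $g(x)$, so that

$$g(x+tv)-g(x)\ge tq(v)-\eta r/3,\qquad p(b+x)\le g(x)+\eta r/3.\tag{2.3}$$

Assertions (i) and (ii) follow from

$$p(b)\le p(b+x)+p(-x)\le p(x)+p(-x)+\eta r/3\le\eta,$$

$$p(c-b)\ge p(c+x)-p(b+x)\ge-\eta r/3.$$

For (iii), let $c=b+th\in C$ with $\|h\|\le\delta$. Then $x-th\in U$, and $g(x-th)\le p(c+x-th)=p(b+x)$. Using in turn (2.3), the definition of $q$, and (2.2), we get

$$tq(v)-\frac{2\eta r}{3}\le g(x+tv)-g(x-th)\le tq(v+h)\le tq(v)+\langle z^*,c-b\rangle+\frac{\eta r}{3}.$$

This is (iii). △

We now iterate the estimate. Part (i) keeps the balls nested, part (iii) continues the induction, and part (ii) controls the points that lie between two consecutive balls.

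**Lemma 2.3. (Normals from sublinear support).** *Let $C\subset Z$ be locally closed at $\bar z\in C$. Let $p:Z\to\mathbb R$ be continuous and sublinear, with $p(c-\bar z)\ge0$ for all $c\in C$ near $\bar z$. Then there is $z^*\in Z^*$ with $z^*\le p$ and $-z^*\in N(\bar z;C)$.*

**Proof.** Fix $\gamma\in(0,1/4]$. It suffices to find $a\in C$ and $\ell\in Z^*$ with

$$\|a-\bar z\|\le2\gamma,\qquad \ell\le p+2\gamma\|\cdot\|,\qquad-\ell\in\widehat N(a;C).\tag{2.4}$$

Indeed, the functionals obtained for $\gamma=1/k$, $k\ge4$, form a bounded sequence. Lemma 2.1 gives a weak\* convergent subsequence, whose limit is the required $z^*$.

Put $\gamma_n:=2^{-n}\gamma$. We construct balls $B_n=\mathbb B_{r_n}(a_n)$, with $a_n\in C$ and $0<r_n\le1$, and continuous sublinear functions $\ell_n$, linear for $n\ge1$, such that

$$\ell_n(c-a_n)\ge-\gamma_n^2r_n\quad\text{for all }c\in C\cap B_n.\tag{2.5}$$

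Start with $a_0:=\bar z$ and $\ell_0:=p$, and take $r_0$ so small that $C\cap B_0$ is closed and (2.5) holds. Given stage $n$, apply Lemma 2.2 to the set $C\cap B_n$ and the point $a_n$, with

$$p_n:=\ell_n+\gamma_n\|\cdot\|,\qquad\eta:=\gamma_{n+1}^2r_n=\gamma_n^2r_n/4.$$

Call the resulting point, radius and functional $a_{n+1}$, $r_{n+1}$ and $\ell_{n+1}$. By (i) and (2.5), $\|a_{n+1}-a_n\|\le\frac54\gamma_nr_n$. Since $r_{n+1}\le\eta\le\frac14\gamma_nr_n$, we have

$$B_{n+1}\subset\mathbb B_{2\gamma_nr_n}(a_n)\subset B_n.$$

Hence (iii) gives (2.5) at stage $n+1$. Moreover, $\eta\le\gamma_n$, so (ii) gives

$$p_n(c-a_{n+1})\ge-\gamma_nr_{n+1}\quad\text{for all }c\in C\cap B_n.\tag{2.6}$$

By completeness, the balls shrink to a point $a\in C$. Since $\ell_{n+1}\le\ell_n+\gamma_n\|\cdot\|$, we have $\|\ell_{n+1}-\ell_n\|\le\gamma_n$ for $n\ge1$. Thus $\ell_n$ converges to some $\ell\in Z^*$ with $\ell\le p+2\gamma\|\cdot\|$, and

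$$\|a-a_n\|\le2\gamma_nr_n\quad(n\ge0),\qquad\|\ell-\ell_n\|\le2\gamma_n\quad(n\ge1).$$

Only the last assertion of (2.4) remains. Let $c\in C\cap B_1$ with $c\ne a$, and take $n\ge1$ with $c\in B_n\setminus B_{n+1}$. From $\|a-a_{n+1}\|\le\gamma_nr_{n+1}\le r_{n+1}/2$ we get $r_{n+1}\le2\|c-a\|$. In particular, $n\to\infty$ as $c\to a$. With $L:=\|\ell\|+1$ we have $p_n\le\ell+3\gamma_n\|\cdot\|\le L\|\cdot\|$. Therefore, by (2.6),

$$\begin{aligned}\langle\ell,c-a\rangle+3\gamma_n\|c-a\|&\ge p_n(c-a)\ge p_n(c-a_{n+1})-p_n(a-a_{n+1})\\&\ge-(1+L)\gamma_nr_{n+1}\ge-2(1+L)\gamma_n\|c-a\|.\end{aligned}$$

Since $\gamma_n\to0$, this proves $-\ell\in\widehat N(a;C)$. △

## 3 Main Results

Let $\Theta\subset Z$ be a proper, convex and pointed cone. For $e\in\Theta\setminus\{0\}$ and $0<\varepsilon<\|e\|$, put $\Theta_{e,\varepsilon}:=\operatorname{cone}\mathbb B_\varepsilon(e)$. Condition (1.1) says that the number

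$$\rho:=\operatorname{dist}\big(-e,\operatorname{cone}(\Xi+\Theta-\bar z)\big)\le\|e\|\tag{3.1}$$

is positive. The following is [2, Theorem 3.1], with an explicit range for $\varepsilon$.

**Theorem 3.1. (Pareto minimal points of sets).** *Let $Z$ be Asplund, let $\bar z\in\operatorname{Min}(\Xi;\Theta)$, and let $\Xi+\Theta$ be locally closed at $\bar z$. For every $e\in\Theta\setminus\{0\}$ satisfying (1.1), there is $z^*\in Z^*$ with $\|z^*\|\le1/\rho$ such that $-z^*\in N(\bar z;\Xi+\Theta)$ and*

$$\langle z^*,e\rangle=1,\qquad-z^*\in N(0;\Theta)\cap N(0;\Theta_{e,\varepsilon})\quad\text{for all }\varepsilon\in(0,\rho).\tag{3.2}$$

**Proof.** Put $C:=\Xi+\Theta$ and

$$p(z):=\inf_{t\ge0}\big(\|z+te\|-\rho t\big).\tag{3.3}$$

Since $\rho\le\|e\|$, we have $|p(z)|\le\|z\|$. The expression in parentheses is sublinear in $(z,t)$, so $p$ is sublinear and continuous. Taking $t=1$ shows that $p(-e)\le-\rho$. For $z\in C-\bar z$ and $t>0$, (3.1) gives $\|z+te\|=t\|z/t+e\|\ge\rho t$. Hence $p\ge0$ on $C-\bar z$.

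Lemma 2.3 provides $w^*\le p$ with $-w^*\in N(\bar z;C)$. Then $\|w^*\|\le1$ and $\langle w^*,e\rangle\ge\rho$. Set $z^*:=w^*/\langle w^*,e\rangle$, so that $-z^*\in N(\bar z;C)$, $\langle z^*,e\rangle=1$ and $\|z^*\|\le1/\rho$. On $\mathbb B_\varepsilon(e)$ we have $z^*\ge1-\varepsilon/\rho>0$, and on $\Theta$ we have $z^*\ge0$ by (N2). Now (N1) gives (3.2). △

The norm bound yields the inequality $\langle z^*,e\rangle\ge\varepsilon\|z^*\|$ of [2, Corollary 3.2]. The next consequence is [2, Theorem 3.6].

**Corollary 3.2. (Closed generated cones).** *If $\bar z\in\operatorname{Min}(\Xi;\Theta)$ and $\operatorname{cone}(\Xi+\Theta-\bar z)$ is closed, then every $e\in\Theta\setminus\{0\}$ satisfies (1.1). If also $\Xi+\Theta$ is locally closed at $\bar z$, the conclusion of Theorem 3.1 therefore holds for every such $e$.*

**Proof.** If (1.1) fails, then $-e=\lambda(\xi+\theta-\bar z)$ with $\lambda>0$, $\xi\in\Xi$ and $\theta\in\Theta$. Thus $\bar z-\xi=\theta+e/\lambda\in\Theta$, and minimality forces $\xi=\bar z$. Then $e=-\lambda\theta$, which contradicts pointedness. △

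**Remark 3.3. (Comparison with earlier proofs).** Lemmas 2.1–2.3 together are longer than the deduction printed in [2], because they also replace the theory quoted there. The saving is in the complete argument. The limiting sum rule, the extremal principle and all three stages listed in Section 1 are dispensed with, as is the subdifferential formula for the scalarizing functional. The proof is the same in separable and nonseparable spaces, and it never changes the norm.

We turn to the constrained problem

$$\text{minimize }F(x)\quad\text{subject to }x\in\Omega,\tag{3.4}$$

where $F:X\rightrightarrows Z$ and $\Omega\subset X$. A pair $(\bar x,\bar z)$ with $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ is a *minimizer* if $\bar z\in\operatorname{Min}(F(\Omega);\Theta)$. As in [1, 2], put

$$\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\},\qquad\partial F(\bar x,\bar z)(z^*):=\{x^*\mid(x^*,-z^*)\in N((\bar x,\bar z);\operatorname{epi}F)\}.$$

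The mapping $F$ is *epigraphically Lipschitz-like* around $(\bar x,\bar z)$ if there are $\kappa\ge0$ and a neighborhood $V$ of $\bar z$ such that

$$(F(x)+\Theta)\cap V\subset F(u)+\Theta+\kappa\|x-u\|\,\mathbb B_1(0)\quad\text{for all }x,u\text{ near }\bar x.\tag{3.5}$$

From here on we use the standard fact that a finite product of Asplund spaces is Asplund [19]. In view of Corollary 3.2, the next result contains [2, Theorem 3.10].

**Theorem 3.4. (Minimizers in set-valued optimization).** *Let $X,Z$ be Asplund and let $(\bar x,\bar z)$ be a minimizer of (3.4). Assume that (3.5) holds, that $\operatorname{epi}F$ is locally closed at $(\bar x,\bar z)$, and that $\Omega$ is locally closed at $\bar x$. Let $e\in\Theta\setminus\{0\}$ satisfy (1.1) with $\Xi=F(\Omega)$. Then there is $z^*\in Z^*$ satisfying (3.2) and*

$$0\in\partial F(\bar x,\bar z)(z^*)+N(\bar x;\Omega).\tag{3.6}$$

**Proof.** Take $p$ from (3.3) with $\Xi=F(\Omega)$. In $X\times Z\times X$, put

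$$C:=\operatorname{epi}F\times\Omega,\qquad P(x,z,u):=p(z)+\kappa\|x-u\|.$$

For $(x,z,u)\in C$ near $(\bar x,\bar z,\bar x)$, condition (3.5) gives $z'\in F(\Omega)+\Theta$ with $\|z'-z\|\le\kappa\|x-u\|$. Hence

$$0\le p(z'-\bar z)\le p(z-\bar z)+\|z'-z\|\le P(x-\bar x,z-\bar z,u-\bar x).$$

Lemma 2.3 yields $(x^*,w^*,u^*)\le P$ whose negative is a limiting normal to $C$ at $(\bar x,\bar z,\bar x)$. Testing this inequality on $(0,z,0)$ and on $(x,0,x)$ gives $w^*\le p$ and $u^*=-x^*$. Varying one factor at a time shows that the components of a normal to a product are normals to the factors. Thus

$$-x^*\in\partial F(\bar x,\bar z)(w^*),\qquad x^*\in N(\bar x;\Omega).$$

By (N2), applied to the directions $(0,\theta,0)$, we have $w^*\ge0$ on $\Theta$. Dividing by $\langle w^*,e\rangle\ge\rho$ gives (3.6), and (3.2) follows as in Theorem 3.1. △

**Remark 3.5. (Minimizers in vector optimization).** Let $\Theta$ be closed, and let $F=f$ be single-valued and Lipschitz near $\bar x$. Then (3.5) and the local closedness of $\operatorname{epi}f$ are automatic, so Theorem 3.4 gives the multiplier rule of [2, Theorem 3.8].

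That theorem also has a scalarized form for *strictly Lipschitzian* $f$. This means that, in addition, the quotients $(f(x_k+t_kv)-f(x_k))/t_k$ have a norm convergent subsequence whenever $x_k\to\bar x$, $t_k\downarrow0$ and $v$ is near $0$. For this reformulation we quote, as [2] does, the identity [16, Theorem 3.28]

$$\{x^*\mid(x^*,-z^*)\in N((\bar x,f(\bar x));\operatorname{gph}f)\}=\partial\langle z^*,f\rangle(\bar x),$$

valid for such $f$, where $\partial$ on the right is the limiting subdifferential. By translation, a Fréchet normal to $\operatorname{epi}f$ at $(x,f(x)+\theta)$, $\theta\in\Theta$, is a Fréchet normal to $\operatorname{gph}f$ at $(x,f(x))$. Since $f$ is continuous, (3.6) implies $0\in\partial\langle z^*,f\rangle(\bar x)+N(\bar x;\Omega)$.

## 4 Applications

The applications to finance and approximation in [2, Section 4] start from the necessary conditions reproved above, and they need no change. We add an application to subdifferential theory. Recall that $x^*$ is a *Fréchet subgradient* of $\varphi$ at $x$ if $(x^*,-1)\in\widehat N((x,\varphi(x));\operatorname{epi}\varphi)$.

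**Corollary 4.1. (Fabian's density theorem [8]).** *Let $X$ be Asplund and let $\varphi:X\to(-\infty,\infty]$ be lower semicontinuous. Then $\varphi$ has a Fréchet subgradient at every point of a dense subset of $\operatorname{dom}\varphi$.*

**Proof.** Let $x_0\in\operatorname{dom}\varphi$, and let $\delta>0$ be so small that $\varphi$ is bounded below on $\mathbb B_\delta(x_0)$. Redefine $\varphi$ to be $+\infty$ outside this ball, and take $L>(\varphi(x_0)-\inf\varphi)/\delta$. Ekeland's principle [7] gives $\bar x\in\operatorname{dom}\varphi$ with $\|\bar x-x_0\|<\delta$ and

$$\varphi(x)\ge\varphi(\bar x)-L\|x-\bar x\|\quad\text{for all }x\in X.$$

Apply Theorem 3.1 in $X\times\mathbb R$ with $\Xi=\operatorname{epi}\varphi$, $\Theta=\{0\}\times\mathbb R_+$, $\bar z=(\bar x,\varphi(\bar x))$ and $e=(0,1)$. Condition (1.1) holds because the closed cone $\{(x,s)\mid s\ge-L\|x\|\}$ contains $\Xi+\Theta-\bar z$ but not $-e$.

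We obtain a limiting normal to $\operatorname{epi}\varphi$ at $\bar z$ with last component $-1$. Hence there is a Fréchet normal $(x^*,-\sigma)$ with $\sigma>0$ at some point $(x,s)\in\operatorname{epi}\varphi$ with $\|x-x_0\|<\delta$. Since $\sigma>0$, necessarily $s=\varphi(x)$. Thus $x^*/\sigma$ is a Fréchet subgradient at $x$. As $x$ is interior to the ball, the redefinition of $\varphi$ does not affect this conclusion. △

So Theorem 3.1 contains Fabian's theorem, up to a routine use of Ekeland's principle, and any proof of it must supply or quote a result of that strength. Here Lemmas 2.2 and 2.3 supply it.
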